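\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assum}[definition]{Assumption}
\newtheorem{cond}[definition]{Condition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\dd}{\,\mathrm{d}}
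\newcommand{\one}{\mathbf{1}}
\newcommand{\app}{\operatorname{app}}

\title{Optimal rates for conditional copula trees\\ with estimated margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies regression tree estimators of the parameter of a $k$-dimensional conditional copula, when the conditional margins are known up to an error $\varepsilon_n$. For a tree with $K$ leaves, Bonacina, Lopez and Thomas obtained the rate $(K\log K/n)^{1/2}+\varepsilon_n$. Using sample splitting, we construct an estimator with rate $(K/n)^{1/2}+\varepsilon_n^k$ for the Clayton, Frank and Gumbel families, apart from finitely many Gumbel parameters when $k\geq4$. The margins thus matter less as the dimension of the response grows. The exponent $2$ is attained for every regular family. A pruning procedure reaches the same rates for a tree grown on the data, at the price of a factor $(\log 2d)^{1/2}$ in the first term, where $d$ is the number of covariates. A minimax lower bound shows that, for the three families, neither term can be improved.
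\end{abstract}

\section{Introduction}

By the theorem of \citet{sklar}, the law of a vector $\bY\in\R^k$ given covariates $\bX\in\R^d$ splits into $k$ conditional margins and a conditional copula. Inference usually follows this decomposition: the margins are estimated first, and the copula is then fitted to the resulting pseudo-observations. The first step is a nonparametric regression problem, and it is often the less accurate of the two. We determine how much of its error must be passed on to the second step when the copula parameter is described by a regression tree.

Smoothing methods for conditional copulas were developed by \citet{gvo} and \citet{agv}, among others. \citet{blt} proposed instead to partition the covariate space with the CART algorithm of \citet{cart}, and to maximize a copula pseudo-likelihood in each leaf. Their main result (Theorem~2 of the arXiv version) bounds the $L^1$ estimation error on a given tree with $K$ leaves by
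\begin{equation}\label{eq:old}
O_P\Big(\sqrt{K\log K/n}+\varepsilon_n\Big),
\end{equation}
where $\varepsilon_n$ is the accuracy of the pseudo-observations. Their Theorem~3 carries this rate over to the pruned tree. With kernel estimators of the margins and a moderate $K$, the term $\varepsilon_n$ dominates.

We replace the pseudo-likelihood by a criterion which is much less sensitive to the margins, and we fit the margins on separate data or by cross-fitting. For the Clayton, Frank and Gumbel families, which are those used by \citet{blt}, the rate \eqref{eq:old} becomes
\begin{equation}\label{eq:new}
O_P\Big(\sqrt{K/n}+\varepsilon_n^{\,k}\Big).
\end{equation}
Finitely many Gumbel parameters are excluded when $k\ge4$. A precision $n^{-1/(2k)}$ on the margins is therefore enough for the parametric rate, whichever method produced them. We also prove that the exponent $k$ is optimal. Our bounds are non-asymptotic, include the approximation error, and cover trees that depend on the data.

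Several earlier works reduce the influence of a preliminary estimator. When the copula does not depend on the covariates, \citet{ps} and \citet{noh} obtain root-$n$ rates with particular smoothers of the margins. For arbitrary first steps, Neyman orthogonality turns $\varepsilon_n$ into $\varepsilon_n^2$ \citep{dml,fs}, and \citet{eg} develop this principle for conditional distribution functions. Our exponent $2$ for general families is an instance of it. Orthogonality of higher order is studied by \citet{msz}, \citet{jms} and \citet{bjnw}, for a nuisance parameter that is finite-dimensional at each value of the covariates. The first two of these papers also meet an obstruction in the Gaussian case, as we do. Here the nuisance at each covariate value consists of $k$ arbitrary distribution functions. To our knowledge, the exponent $k$ and the lower bound that matches it are new, and they are the main contribution of this paper. The lower bound is set in the structure-agnostic framework of \citet{bkw}.

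The tree is handled with more familiar tools. We build the estimator from pairwise tests, following \citet{yat} and \citet{baraud}, and we count the partitions that trees induce on a sample, as in \citet{llm}. Oracle inequalities for least squares trees, in quadratic loss, can be found in \citet{cg} and \citet{xgt}.

Section~\ref{sec:model} introduces the model and the procedure. Section~\ref{sec:results} states the upper and lower bounds, and Section~\ref{sec:ex} gives two examples. All proofs are in the Appendix.

\section{Regression trees for conditional copulas}\label{sec:model}

\subsection{Model and notations}

Let $(\bY_i,\bX_i)_{1\le i\le n}$ be independent copies of $(\bY,\bX)\in\R^k\times\R^d$, with $k\ge2$. The law of $\bX$ is arbitrary. The conditional margins $F^{(j)}(\cdot|\bx)$ are continuous, and the conditional copula is $C_{\theta^0(\bx)}$, where $\{C_\theta:\theta\in\Theta\}$, $\Theta\subset\R^m$, is a known family. We write $|\cdot|$ for the $\ell^1$ norm of a vector and $\|f\|_1=\E|f(\bX)|$.

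A tree $\T$ is a partition of $\R^d$ obtained by successive splits of the form $\{x^{(j)}\le s\}$, $\{x^{(j)}>s\}$. It has $|\T|$ leaves, and its approximation error is
\[
\app(\T)=\inf\big\{\|f-\theta^0\|_1:\ f:\R^d\to\Theta\text{ is constant on each leaf of }\T\big\}.
\]
A qualitative covariate with $L$ modalities is covered by coding it with the indicators of its $2^L$ subsets of modalities.

Let $\widehat F^{(j)}(\cdot|\bx):\R\to[0,1]$ be nondecreasing estimators of the margins, computed from data independent of the sample. All probabilities are conditional on these estimators. Put $U_i^{(j)}=F^{(j)}(Y_i^{(j)}|\bX_i)$ and $\widehat U_i^{(j)}=\widehat F^{(j)}(Y_i^{(j)}|\bX_i)$. Let $G^{(j)}_{\bx}$ be the c.d.f.\ of $\widehat U^{(j)}$ given $\bX=\bx$. Since $\{y:\widehat F^{(j)}(y|\bx)\le t\}$ is a half-line (possibly empty or equal to $\R$),
\begin{equation}\label{eq:law}
\PP(\widehat\bU\le\bt\,|\,\bX=\bx)=C_{\theta^0(\bx)}\circ\bG_\bx(\bt),\qquad
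\bG_\bx(\bt)=\big(G_\bx^{(1)}(t_1),\dots,G_\bx^{(k)}(t_k)\big).
\end{equation}

Given $\eta\in(0,1/2)$, let $I=[\eta,1-\eta]$ and $\mu=(\mathrm{Leb}_I+\delta_1)^{\otimes k}$, a finite measure on $(I\cup\{1\})^k$. For a $k$-tuple $\bG$ of c.d.f.s of laws on $[0,1]$, set
\[
e(\bG)=\max_{j\le k}\ \sup_{t\in I}|G^{(j)}(t)-t|.
\]

\subsection{Estimation of the dependence structure}

\subsubsection{Construction of the criterion}

The pseudo-likelihood score is in general sensitive at first order to the margins \citep[see][]{ggr}. In view of \eqref{eq:law}, we look for weights that react to a change of $\theta$ and hardly at all to a change of $\bG$.

\begin{definition}\label{def:order}
The family has order $r\ge1$ if there are $\eta\in(0,1/2)$, $A<\infty$ and bounded measurable functions $W_\theta:(I\cup\{1\})^k\to\R^m$, Lipschitz in $\theta$ for the supremum norm, such that for all $\theta\in\Theta$ and all $\bG$,
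\begin{equation}\label{eq:order}
\int W_\theta\,(\nabla_\theta C_\theta)^\top\dd\mu=\mathrm{Id}_m,
\qquad
\Big|\int W_\theta\,(C_\theta\circ\bG-C_\theta)\dd\mu\Big|\le A\,e(\bG)^r .
\end{equation}
\end{definition}

The property is preserved when $\eta$ decreases, by extending $W_\theta$ by zero. For $v\in\R^m$, let $\sigma(v)$ have coordinates $1$ where $v$ is positive and $-1$ elsewhere. For $a,b\in\Theta$, put
\[
v_{a,b}=\sigma(b-a)^\top W_a+M(C_b-C_a).
\]
We fix $\eta$ small enough and $M$ large enough that
\begin{equation}\label{eq:M}
\int v_{a,b}\,(C_b-C_a)\dd\mu\ge|b-a|\qquad\text{for all }a,b\in\Theta.
\end{equation}
This is possible by Lemma~\ref{lem:ident}. The evidence that a pseudo-observation $\bu$ gives for $b$ against $a$ is measured by
\[
\chi_{a,b}(\bu)=\int v_{a,b}(\bt)\{\one_{\bu\le\bt}-C_a(\bt)\}\dd\mu(\bt)-\tfrac12|b-a|.
\]
For functions $f,g:\R^d\to\Theta$ and a set $\cT\subset\R^d$, let
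\[
\Gamma_n(f,g)=\frac1n\sum_{i=1}^n\chi_{f(\bX_i),g(\bX_i)}(\widehat\bU_i),
\qquad
\Gamma_n(a,b;\cT)=\frac1n\sum_{i=1}^n\chi_{a,b}(\widehat\bU_i)\one_{\bX_i\in\cT}.
\]
Let $\Theta_n\subset\Theta$ be an $n^{-1/2}$-net with $O(n^{m/2})$ points. Given a tree $\T$, the estimator $\widehat\theta(\cdot|\T)$ takes on each leaf $\cT$ the value
\[
\arg\min_{a\in\Theta_n}\ \max_{b\in\Theta_n}\Gamma_n(a,b;\cT).
\]
We denote by $\cF(\T)$ the set of $\Theta_n$-valued functions that are constant on the leaves of $\T$, and by $\cF_K$ the union of these sets over $|\T|\le K$.

\subsubsection{Pruning step}\label{sec:prune}

Let $\lambda>0$, and let $\mathcal M$ be a collection of candidates $f$, each given with a number $K_f$ such that $f\in\cF_{K_f}$. We select the minimizer over $\mathcal M$ of
\begin{equation}\label{eq:crit}
\mathrm{Crit}(f)=\max_{g\in\mathcal M}\Big\{\Gamma_n(f,g)-\lambda\sqrt{K_g}\Big\}+\lambda\sqrt{K_f}.
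\end{equation}
Taking $\mathcal M=\cF_n$, with $K_f$ minimal, defines the exhaustive estimator $\widetilde\theta$.

A much shorter list of candidates is obtained by pruning. Let $\T_{\max}$ be a tree with $K_{\max}$ leaves, grown on the sample by any rule, for example the likelihood splits of \citet{blt}. A subtree is a tree obtained from it by pruning. For $\gamma>0$ and $a\in\Theta_n$, compute on the nodes of $\T_{\max}$, from the bottom up,
\[
V_a(\cT)=\max\Big\{\max_{b\in\Theta_n}\Gamma_n(a,b;\cT)-\gamma,\ \ V_a(\cT_{\rm left})+V_a(\cT_{\rm right})\Big\},
\]
where the second term is absent at a leaf. Let $\T_\gamma$ be a subtree minimizing
\[
\sum_{\cT\in\T}\min_{a\in\Theta_n}V_a(\cT)+3\gamma|\T|,
\]
and let $f_\gamma$ take the minimizing value $a$ on each leaf of $\T_\gamma$. This is cost-complexity pruning with a particular node cost. The pruned estimator $\bar\theta$ is selected by \eqref{eq:crit} among the $f_\gamma$ with $\gamma=\lambda/\sqrt K$, $K=1,\dots,K_{\max}$, where $K_{f_\gamma}=|\T_\gamma|$. For fixed $m$, it requires a number of operations and of evaluations of $\chi$ that is polynomial in $n$ and $K_{\max}$.

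\subsection{Estimation of the margins}

The estimators $\widehat F^{(j)}$ may be of any type. Since $U^{(j)}$ is uniform given $\bX$, we always have
\[
e(\bG_\bx)\le\max_j\sup_y|\widehat F^{(j)}(y|\bx)-F^{(j)}(y|\bx)|.
\]
If no auxiliary data are available, one can cut the sample in two and use on each half the margins fitted on the other. Remark~\ref{rem:split} shows that the rates are unchanged. It also treats pseudo-observations computed with no splitting at all.

\section{Convergence results}\label{sec:results}

From now on, $A$ and $c$ denote positive constants which may change from line to line. They depend only on the copula family (including $k$, $m$ and $\Theta$) and on $r,\eta,W,M$. In particular, they do not depend on $n$, $d$, the tree or the law of $\bX$.

\subsection{Conditions and assumptions}

\begin{assum}\label{a:reg}
The set $\Theta$ is compact and convex with nonempty interior, and the family is defined on an open set $\Theta'\supset\Theta$. For each nonempty $J\subset\{1,\dots,k\}$, the $J$-margin of $C_\theta$ is infinitely differentiable in $(\theta,\bt)\in\Theta'\times(0,1)^J$. The map $\theta\mapsto C_\theta$ is injective on $\Theta$, and $v^\top\nabla_\theta C_\theta$ is not identically zero on $(0,1)^k$ for $\theta\in\Theta$, $v\ne0$.
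\end{assum}

\begin{assum}\label{a:order}
The family has order $r$, and $\eta$, $M$ are chosen so that \eqref{eq:M} holds.
\end{assum}

\begin{assum}\label{a:marg}
The estimated margins satisfy $\E[e(\bG_\bX)^r]\le\varepsilon_n^r$.
\end{assum}

Nothing is required of the copula density near the boundary of the cube, or of the estimated margins in the tails. The number $\varepsilon_n$ may depend on the $\widehat F^{(j)}$ and need not be known.

For independently fitted margins, Assumption~\ref{a:marg} follows, up to a negligible term, from the condition of \citet{blt} on pseudo-observations. Indeed, suppose that $\max_{i,j}|\widehat U_i^{(j)}-U_i^{(j)}|\le\delta$ with probability at least $1/2$. Then the event $\mathcal E=\{\max_j|\widehat U^{(j)}-U^{(j)}|>\delta\}$ has probability at most $1/n$, and $e(\bG_\bx)\le\delta+\PP(\mathcal E|\bX=\bx)$. Hence $\E[e(\bG_\bX)^r]\le2^r(\delta^r+1/n)$.

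The next condition describes the Archimedean families for which we reach $r=k$.

\begin{cond}\label{c:arch}
On $(0,1)^k$, one has $C_\theta(\bt)=\psi_\theta\big(\sum_j\varphi_\theta(t_j)\big)$ with $\varphi_\theta>0$ and $\varphi_\theta'<0$. There are functions $f_{\theta,1},\dots,f_{\theta,Q}$ on $(0,\infty)$ such that, for each $\theta\in\Theta$:
\begin{enumerate}
\item[(i)] for $1\le p\le k-1$, the derivative $\psi_\theta^{(p)}$ is a linear combination of the $f_{\theta,q}$ whose coefficients are polynomials of degree at most $k-1-p$;
\item[(ii)] the $kQ$ functions $S^if_{\theta,q}(S)$, $0\le i<k$, $1\le q\le Q$, and the $m$ coordinates of $\nabla_\theta\psi_\theta(S)$ are real analytic and linearly independent on $(0,\infty)$.
\end{enumerate}
The functions $\varphi_\theta$, $\psi_\theta$, $f_{\theta,q}$ are infinitely differentiable jointly in $\theta\in\Theta'$ and their argument.
\end{cond}

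The choice $f_{\theta,q}=\psi_\theta^{(q)}$, $q<k$, always satisfies (i). Condition (ii) then only rules out certain linear differential relations with polynomial coefficients.

\subsection{Order of the usual families}

\begin{theorem}\label{th:order}
\begin{enumerate}
\item[(a)] Every family satisfying Assumption~\ref{a:reg} has order $2$.
\item[(b)] Every family satisfying Condition~\ref{c:arch}, with $\Theta$ compact, has order $k$.
\item[(c)] Let $\Theta$ be a compact interval with nonempty interior. Assumption~\ref{a:reg} and Condition~\ref{c:arch} hold for the Clayton and Frank families if $\Theta\subset(0,\infty)$. They hold for the Gumbel family if $\Theta\subset(1,\infty)$ contains no ratio $q/l$ of integers with $1\le l<q\le k-2$.
\item[(d)] For such an interval $\Theta\subset(0,1)$, the equicorrelated Gaussian family has no order $r>2$, whatever $k$.
\end{enumerate}
\end{theorem}

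The restriction on the Gumbel family is void for $k\le3$, and removes only $\theta=2$ for $k=4$.

\subsection{Error bound for a single tree}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{a:reg} to~\ref{a:marg}, for all $n\ge1$ and $y>0$, with probability at least $1-e^{-y}$, every tree $\T$ satisfies
\[
\|\widehat\theta(\cdot|\T)-\theta^0\|_1\le A\left\{\app(\T)+\sqrt{\frac{|\T|\log(2d)+y}{n}}+\varepsilon_n^r\right\}.
\]
For one tree fixed in advance, the factor $\log(2d)$ can be omitted.
\end{theorem}

If $\theta^0$ is constant on the leaves of a given tree, Theorems~\ref{th:order} and~\ref{th:main} give \eqref{eq:new}, for the same target and the same loss as \eqref{eq:old}. Otherwise, \eqref{eq:old} concerns the distance to a leafwise projection of $\theta^0$. Theorem~\ref{th:main} bounds the distance to $\theta^0$ itself, with a constant factor in front of the approximation error.

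\subsection{Oracle inequality for the pruning step}

\begin{theorem}\label{th:oracle}
Under Assumptions~\ref{a:reg} to~\ref{a:marg}, there is a constant $A_0$ with the following property. If $\lambda\ge A_0\sqrt{\log(2d)/n}$ and $y>0$, then with probability at least $1-e^{-y}$,
\[
\|\bar\theta-\theta^0\|_1\le A\left[\min_{\T\text{ subtree of }\T_{\max}}\Big\{\app(\T)+\lambda\sqrt{|\T|}\Big\}+\sqrt{\frac yn}+\varepsilon_n^r\right].
\]
The estimator $\widetilde\theta$ satisfies the same bound with an infimum over all trees. If $\T_{\max}$ is fixed in advance, the bound for $\bar\theta$ only requires $\lambda\ge A_0/\sqrt n$.
\end{theorem}

Suppose that $\theta^0$ is constant on the leaves of a subtree with $K^0$ leaves. The smallest admissible $\lambda$ gives the rate $\sqrt{K^0\log(2d)/n}+\varepsilon_n^r$, and $\sqrt{K^0/n}+\varepsilon_n^r$ for a fixed maximal tree. Neither the penalty nor the bound involves $K_{\max}$, the sizes of the leaves or the sizes of the jumps of $\theta^0$.

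\subsection{Optimality of the rate}

For $\eta\in[0,1/2)$, let $\mathcal P_\eta(K,\varepsilon)$ be the set of laws in our model such that $\bX$ is uniform on $[0,1]^d$, $\bY\in[0,1]^k$, $\theta^0$ is constant on the leaves of some tree with at most $K$ leaves, and
\begin{equation}\label{eq:class}
|F^{(j)}(t|\bx)-t|\le\varepsilon\,t(1-t)\qquad\text{for all }j,\ \bx\text{ and }t\in[\eta,1-\eta].
\end{equation}
On this class, the estimator $\widehat F^{(j)}(t|\bx)=t$ satisfies Assumption~\ref{a:marg} with $\varepsilon_n=\varepsilon$. As in \eqref{eq:old}, this accuracy is all that is known about the margins: no smoothness in $\bx$ is assumed. Define the minimax risk
\[
\mathcal R_\eta(n,K,\varepsilon)=\inf_{\check\theta}\ \sup_{\mathcal P_\eta(K,\varepsilon)}\E\|\check\theta-\theta^0\|_1,
\]
where the infimum is over all estimators.

\begin{theorem}\label{th:lower}
Let Assumption~\ref{a:reg} hold. Suppose that, for some interior point $\theta$ of $\Theta$, every $J$-margin of $C_\theta$ has a positive density on $(0,1)^J$, and that the Kullback--Leibler divergence satisfies $\mathrm{KL}(C_a,C_b)\le A|a-b|^2$ for $a,b$ near $\theta$. Fix $\eta\in(0,1/2)$. Then, for all $n,d\ge1$, $K\ge2$ and $\varepsilon\in[0,1/2]$,
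\begin{equation}\label{eq:lower}
\mathcal R_\eta(n,K,\varepsilon)\ge c\left[\min\left\{1,\sqrt{\frac{K\log(2d)}n}\right\}+\varepsilon^k\right].
\end{equation}
One may take $\eta=0$ if the family is infinitely differentiable on $\Theta'\times[0,1]^k$ with a positive density there. The lower bound $c\,\varepsilon^k$ holds even if $\theta^0$ is known to be constant.
\end{theorem}

\begin{corollary}\label{cor}
For the families of Theorem~\ref{th:order}(c) and any small enough fixed $\eta>0$, the risk $\mathcal R_\eta(n,K,\varepsilon)$ is of the exact order given in \eqref{eq:lower}. This order is attained by $\widetilde\theta$, which uses neither $K$ nor $\varepsilon$. For the Frank family, the same holds with $\eta=0$.
\end{corollary}

When $\eta=0$, \eqref{eq:class} implies that $U^{(j)}/\widehat U^{(j)}$ and $(1-U^{(j)})/(1-\widehat U^{(j)})$ lie in $[1/2,3/2]$, and that $|\widehat U^{(j)}-U^{(j)}|\le4\varepsilon U^{(j)}(1-U^{(j)})$. For the Frank family, the exponent $k$ is therefore optimal even under the weighted uniform conditions of \citet{blt}.

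\section{Examples}\label{sec:ex}

\paragraph{The Clayton family.}
Here the origin of the exponent $k$ can be seen directly. Call a function additive if it is a sum of functions of one coordinate. We have $C_\theta=S^{-1/\theta}$, where $S(\bt)=\sum_jt_j^{-\theta}-k+1$ is additive. For small $e(\bG)$, we have $C_\theta\circ\bG=(S+\Delta)^{-1/\theta}$ on $I^k$, where $\Delta$ is additive and of order $e(\bG)$. Thus
\[
S^{1/\theta+k-1}\,C_\theta\circ\bG=\sum_{p=0}^{k-1}\binom{-1/\theta}{p}S^{k-1-p}\Delta^p+O\big(e(\bG)^k\big).
\]
A product of $k-1$ additive functions is a sum of terms which each miss a coordinate. Its alternating sum over the $2^k$ corners $\bt_\iota$, $\iota\in\{0,1\}^k$, of a box in $I^k$ is therefore zero. With $\theta=\theta^0(\bx)$, this gives
\[
\sum_{\iota\in\{0,1\}^k}(-1)^{|\iota|}\,\frac{\PP(\widehat\bU\le\bt_\iota\,|\,\bX=\bx)}{C_\theta(\bt_\iota)^{1+(k-1)\theta}}=O\big(e(\bG_\bx)^k\big).
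\]
For other generators, the alternating sum is replaced by a differential operator built from a Wronskian (Section~\ref{sec:prooforder}).

\paragraph{Kernel estimators of the margins.}
Under the usual second-order smoothness conditions, kernel estimators give $\varepsilon_n$ of order $(\log n/n)^{2/(4+d)}$. For fixed $K$, the rate \eqref{eq:old} is then never parametric. The exponent $2$ gives $n^{-1/2}$ when $d\le3$, and \eqref{eq:new} gives $n^{-1/2}$ whenever $d<4(k-1)$. For $k=d=2$, as in the simulations of \citet{blt}, the rate goes from $(\log n/n)^{1/3}$ to $n^{-1/2}$. For $k=3$ and $d=7$, it goes from $(\log n/n)^{2/11}$ to $n^{-1/2}$.

\section{Conclusion}

For the standard Archimedean families, the error on the margins need only affect a conditional copula tree through its $k$-th power, and this cannot be improved. The exponent depends on the family, as the Gaussian case shows. The gain requires a change of criterion and some form of sample splitting.

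Some questions remain. We have not determined the exponent near the excluded Gumbel parameters. For the Clayton and Gumbel families, our lower bound leaves the tails of the margins free, as does our upper bound. We do not claim that greedy splitting produces a maximal tree with a small approximation error. Finally, the constants depend on $k$ and have not been optimized, so the choice of weights in finite samples deserves a numerical study.

\section{Appendix}

Section~\ref{sec:prelim} establishes two inequalities for $\Gamma_n$, on which all the upper bounds rest. Theorems~\ref{th:order}, \ref{th:main}, \ref{th:oracle} and~\ref{th:lower} and Corollary~\ref{cor} are then proved in turn.

\subsection{Preliminary results}\label{sec:prelim}

\subsubsection{Expectation of the criterion}

\begin{lemma}\label{lem:ident}
Under Assumption~\ref{a:reg}, for $\eta$ small enough, all $a,b\in\Theta$ and all $v\in\R^m$,
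\[
\int_{I^k}(C_b-C_a)^2\dd\bt\ge c|b-a|^2,\qquad \int_{I^k}(v^\top\nabla_\theta C_a)^2\dd\bt\ge c|v|^2 .
\]
If moreover \eqref{eq:order} holds, then \eqref{eq:M} holds for $M$ large enough.
\end{lemma}

\begin{proof}
Consider the compact set of triples $(a,b,v)$ with $a,b\in\Theta$, $|v|=1$ and $b-a=|b-a|v$. The function $D=\int_0^1v^\top\nabla_\theta C_{a+\tau(b-a)}\dd\tau$ equals $(C_b-C_a)/|b-a|$ if $a\ne b$, and $v^\top\nabla_\theta C_a$ if $a=b$. It is never identically zero on $(0,1)^k$. The integral $\int_{I^k}D^2\dd\bt$ is continuous in $(a,b,v)$, increases as $\eta$ decreases, and is eventually positive at each triple. By compactness, it is bounded away from zero for small $\eta$.

Next, Taylor's formula and \eqref{eq:order} give $|\int W_a(C_b-C_a)\dd\mu-(b-a)|\le A|b-a|^2$, where $A$ does not depend on $M$. The left-hand side of \eqref{eq:M} is thus at least $|b-a|+(Mc-A)|b-a|^2$.
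\end{proof}

The mean of $\chi_{a,b}$ under a c.d.f.\ $F$ on $[0,1]^k$ is
\[
H_{a,b}(F)=\int v_{a,b}(F-C_a)\dd\mu-\tfrac12|b-a|.
\]

\begin{lemma}\label{lem:mean}
Under Assumptions~\ref{a:reg} and~\ref{a:order}, for all $a,b,\theta\in\Theta$ and all $\bG$,
\[
\tfrac14|b-a|-A\{|b-\theta|+e(\bG)^r\}\ \le\ H_{a,b}(C_\theta\circ\bG)\ \le\ A\{|a-\theta|+e(\bG)^r\}.
\]
\end{lemma}

\begin{proof}
Write $e=e(\bG)$ and $\sigma=\sigma(b-a)$, and suppose first that $e\le\eta/2$. For $\vartheta\in\{a,b\}$,
\begin{align*}
H_{a,b}(C_\theta\circ\bG)-H_{a,b}(C_\vartheta)
={}&\int v_{a,b}\,(C_\theta\circ\bG-C_\vartheta\circ\bG)\dd\mu+\sigma^\top\!\!\int W_\vartheta(C_\vartheta\circ\bG-C_\vartheta)\dd\mu\\
&+\int(v_{a,b}-\sigma^\top W_\vartheta)(C_\vartheta\circ\bG-C_\vartheta)\dd\mu .
\end{align*}
On the support of $\mu$, the coordinates of $\bG$ lie in $[\eta/2,1-\eta/2]\cup\{1\}$. The first term is therefore at most $A|\theta-\vartheta|$ in absolute value. The second is at most $Ae^r$, by \eqref{eq:order}. The third is at most $A|b-a|e$, because $\sup|v_{a,b}-\sigma^\top W_\vartheta|\le A|b-a|$ and copulas are Lipschitz.

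Choose $e_0\le\eta/2$ such that the third term is at most $|b-a|/4$ when $e\le e_0$. We have $H_{a,b}(C_a)=-|b-a|/2$, and $H_{a,b}(C_b)\ge|b-a|/2$ by \eqref{eq:M}. Both inequalities follow for $e\le e_0$. For $e>e_0$ they hold with a large enough $A$, since $H_{a,b}$ and $|b-a|$ are uniformly bounded.
\end{proof}

\subsubsection{Uniform deviations over trees}

\begin{lemma}\label{lem:dev}
Under Assumptions~\ref{a:reg} and~\ref{a:order}, the variable $Z_K=\sup_{f,g\in\cF_K}|\Gamma_n(f,g)-\E\Gamma_n(f,g)|$ satisfies $\E Z_K\le A\sqrt{K\log(2d)/n}$.
\end{lemma}

\begin{proof}
The supremum can be restricted to rational thresholds, so it is measurable. By allowing empty leaves, we may assume that all trees have exactly $K$ leaves.

Fix $N\ge2K$ points of $\R^d$. Their assignment to the leaves is determined by the shape of the tree, the coordinate used at each split and the number of points in each leaf. Indeed, these data give the number of points sent to the left at each node, and the sets $\{x^{(j)}\le s\}$ are nested in $s$. The number of assignments is thus at most
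\[
4^Kd^K\binom{N+K-1}{K-1}\le(8edN/K)^K .
\]

Let $\mathcal D$ be the class of differences of two real-valued functions, each constant on the leaves of a tree with $K$ leaves. Once both assignments are fixed, the values of $\phi\in\mathcal D$ at the $N$ points range over a vector space of dimension at most $2K$. By Sauer's lemma, comparing them with $N$ given levels produces at most $(eN/2K)^{2K}$ patterns. If the subgraphs of $\mathcal D$ shatter $N$ points, then $2^N\le(4e^2dN^2/K^2)^{2K}$. Their VC dimension is therefore at most $V=AK\log(2d)$. The same bound holds for the sets $\{\phi>0\}$, $\phi\in\mathcal D$.

A uniformly bounded class whose subgraphs have VC dimension at most $V$ has $\delta$-entropy at most $AV\log(A/\delta)$ in $L^2(P)$, for every probability $P$ \citep[Theorem~2.6.7]{vw}. This applies to each coordinate of $f$, of $g$ and of $\sigma(g-f)$, for $f,g\in\cF_K$. Moreover $\chi$ is bounded, and
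\[
\sup_\bu|\chi_{a,b}(\bu)-\chi_{a',b'}(\bu)|\le A\{|a-a'|+|b-b'|+|\sigma(b-a)-\sigma(b'-a')|\}.
\]
The class of functions $(\bx,\bu)\mapsto\chi_{f(\bx),g(\bx)}(\bu)$ hence obeys an entropy bound of the same form. Finally, $\sqrt n\,\E Z_K$ is at most a constant times the uniform entropy integral \citep[Theorem~2.14.1]{vw}, which is at most $A\sqrt V$.
\end{proof}

\begin{proposition}\label{prop:key}
Under Assumptions~\ref{a:reg} to~\ref{a:marg}, there is $A_0\ge2$ such that the following holds with probability at least $1-e^{-y}$. For all $K\ge1$ and $f,g\in\cF_K$,
\begin{align}
\Gamma_n(f,g)&\le A\|f-\theta^0\|_1+\lambda_0\sqrt K+\Xi,\label{eq:U}\\
\Gamma_n(f,g)&\ge\tfrac14\|f-g\|_1-A\|g-\theta^0\|_1-\lambda_0\sqrt K-\Xi,\label{eq:L}
\end{align}
where $\lambda_0=A_0\sqrt{\log(2d)/n}$ and $\Xi=A(\varepsilon_n^r+\sqrt{y/n})$. If only the subtrees of one fixed tree are considered, one may take $\lambda_0=A_0/\sqrt n$.
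\end{proposition}

\begin{proof}
By \eqref{eq:law}, $\E\Gamma_n(f,g)=\E H_{f(\bX),g(\bX)}(C_{\theta^0(\bX)}\circ\bG_\bX)$. Lemma~\ref{lem:mean} then gives
\[
\tfrac14\|f-g\|_1-A\|g-\theta^0\|_1-A\varepsilon_n^r\le\E\Gamma_n(f,g)\le A\|f-\theta^0\|_1+A\varepsilon_n^r .
\]
By the bounded differences inequality, $Z_K\le\E Z_K+A\sqrt{(y+K)/n}$ outside an event of probability $e^{-y-K}$. A union bound over $K$ and Lemma~\ref{lem:dev} prove the first claim.

For the second, number the leaves of the fixed tree from left to right. Each subtree is a tree in a single covariate, namely the number of the leaf containing $\bX$. Lemma~\ref{lem:dev} thus applies with $d=1$.
\end{proof}

\begin{remark}\label{rem:split}
The proofs of Theorems~\ref{th:main} and~\ref{th:oracle} use the data only through \eqref{eq:U} and \eqref{eq:L}. This gives two extensions.

With cross-fitting, these inequalities hold on each half of the sample, conditionally on the other half, and they can be averaged. Both theorems remain true with probability $1-2e^{-y}$ and larger constants, where $\varepsilon_n$ is the larger of the two errors.

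Suppose next that the $\widehat\bU_i\in[0,1]^k$ depend on the sample in an arbitrary way. The functions $\chi_{a,b}$ are uniformly Lipschitz in $\bu$. Applying Proposition~\ref{prop:key} to the true $\bU_i$, we get both theorems with $n^{-1}\sum_i|\widehat\bU_i-\bU_i|$ in place of $\varepsilon_n^r$.
\end{remark}

\subsection{Proof of Theorem~\ref{th:order}}\label{sec:prooforder}

Since the weights are bounded, the inequality in \eqref{eq:order} only needs to be checked when $e(\bG)\le\eta/2$.

\subsubsection{General families}

We use the correction that appears in the limit of the empirical copula process \citep[see][]{segers}. By Lemma~\ref{lem:ident}, the matrix $\Sigma_\theta=\int_{I^k}\nabla_\theta C_\theta(\nabla_\theta C_\theta)^\top\dd\bt$ has a uniformly bounded inverse. Define $W_\theta$ by
\[
\int W_\theta F\dd\mu=\Sigma_\theta^{-1}\int_{I^k}\nabla_\theta C_\theta(\bt)\Big\{F(\bt)-\sum_{j=1}^k\frac{\partial C_\theta}{\partial t_j}(\bt)\,F(1,\dots,t_j,\dots,1)\Big\}\dd\bt .
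\]
It is bounded and Lipschitz in $\theta$. The one-dimensional margins of $C_\theta$ do not depend on $\theta$, which gives the identity in \eqref{eq:order}. For $F=C_\theta\circ\bG-C_\theta$, we have $F(1,\dots,t_j,\dots,1)=G^{(j)}(t_j)-t_j$. The expression in braces is then a Taylor remainder of order $e(\bG)^2$. This proves (a).

\subsubsection{Archimedean families}

We work in the variables $s_j=\varphi_\theta(t_j)$, on an open box in $(0,\infty)^k$, and put $S=\sum_js_j$. Let $\mathcal A$ be the space of bounded measurable functions $B$ such that $\partial^kB/\partial s_1\cdots\partial s_k=0$ in the sense of distributions. It contains every product of at most $k-1$ bounded measurable additive functions.

\paragraph{First step: a differential operator.}
We drop the index $\theta$. We construct an operator $\mathcal L$ that annihilates every function
\begin{equation}\label{eq:form}
F=\sum_{q=1}^Qf_q(S)B_q,\qquad B_q\in\mathcal A .
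\end{equation}
Let $\partial=\partial/\partial s_1$ and $\xi_j=\partial/\partial s_j-\partial$. The $\xi_j$ commute with each other, with $\partial$, and with multiplication by any smooth function of $S$. The polynomials in $\xi=(\xi_j)_j$ whose coefficients are smooth functions of $S$ thus form a commutative ring $\mathfrak R$ of operators.

For $B\in\mathcal A$, we have $\prod_{j=1}^k(\partial+\xi_j)B=0$. Let $\sum_{i<k}\pi_{l,i}(\xi)y^i$ be the remainder of $y^l$ in the division by the monic polynomial $\prod_j(y+\xi_j)$. Then $\partial^lB=\sum_{i<k}\pi_{l,i}(\xi)\partial^iB$, and $\pi_{l,i}(0)=\one_{l=i}$. For $F$ as in \eqref{eq:form} and $\nu=0,\dots,kQ$, Leibniz's rule gives
\[
\partial^\nu F=\sum_{q=1}^Q\sum_{i=0}^{k-1}N_{\nu,(q,i)}\,\partial^iB_q,
\qquad
N_{\nu,(q,i)}=\sum_{l=0}^\nu\binom\nu lf_q^{(\nu-l)}(S)\,\pi_{l,i}(\xi)\in\mathfrak R .
\]
The matrix $N$ has $kQ+1$ rows and $kQ$ columns. Append a last column $(y_\nu)$ and expand the determinant as $\sum_\nu n_\nu y_\nu$, with cofactors $n_\nu\in\mathfrak R$. Set
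\[
\mathcal L=\sum_{\nu=0}^{kQ}n_\nu\,\partial^\nu .
\]
A determinant with a repeated column is zero, so $\sum_\nu n_\nu N_{\nu,(q,i)}=0$ for all $(q,i)$. Hence $\mathcal LF=0$ in the sense of distributions. The coefficients of $\mathcal L$ are smooth in $(\theta,S)$.

Now let $g$ be a smooth function of $S$ alone. The $\xi_j$ annihilate $g$ and its derivatives. Thus $\mathcal Lg$ is the above determinant with $\xi=0$ and $y_\nu=g^{(\nu)}(S)$. At $\xi=0$,
\[
N_{\nu,(q,i)}=\binom\nu if_q^{(\nu-i)}(S)=\frac{\mathrm d^\nu}{\mathrm dy^\nu}\Big[f_q(y)\frac{(y-S)^i}{i!}\Big]_{y=S}.
\]
After column operations, $\mathcal Lg$ is the Wronskian at $S$ of the functions $y^if_q(y)/i!$ and $g(y)$. Linearly independent real analytic functions have a Wronskian which is not identically zero on any interval \citep{bocher}. We apply this to $g=v^\top\nabla_\theta\psi_\theta$, $v\ne0$. By Condition~\ref{c:arch}(ii), the $m$ coordinates of $\mathcal L_\theta\nabla_\theta\psi_\theta$ are linearly independent on every open box.

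\paragraph{Second step: the weights.}
Fix $\theta_*\in\Theta$. By the first step, there is a smooth $\R^m$-valued function $\beta$, with compact support in $\varphi_{\theta_*}((0,1))^k$, such that
\[
\Sigma_\theta=\int\beta\,(\mathcal L_\theta\nabla_\theta\psi_\theta)^\top\dd\mathbf s
\]
is invertible at $\theta_*$. For some $\eta>0$ and all $\theta$ in a compact neighborhood of $\theta_*$, this matrix remains invertible and the support of $\beta$ lies in the box $\varphi_\theta((\eta,1-\eta))^k$. Let $\mathcal L_\theta^*$ be the formal adjoint of $\mathcal L_\theta$, and put
\[
W_\theta(\bt)=\Sigma_\theta^{-1}(\mathcal L_\theta^*\beta)\big(\varphi_\theta(t_1),\dots,\varphi_\theta(t_k)\big)\prod_{j=1}^k|\varphi_\theta'(t_j)|
\]
for $\bt\in I^k$, and $W_\theta=0$ elsewhere. This function is bounded and Lipschitz in $\theta$. By a change of variables, $\int W_\theta F\dd\mu=0$ whenever $F$ has the form \eqref{eq:form} in the variables $\mathbf s$, and $\int W_\theta(\nabla_\theta\psi_\theta)(S)^\top\dd\mu=\mathrm{Id}_m$.

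Let $\Delta$ be bounded, measurable and additive. Since $S$ is additive too, Condition~\ref{c:arch}(i) shows that $\psi_\theta^{(p)}(S)\Delta^p$ has the form \eqref{eq:form}. Therefore
\begin{equation}\label{eq:kill}
\int W_\theta\,\psi_\theta^{(p)}(S)\,\Delta^p\dd\mu=0,\qquad1\le p\le k-1 .
\end{equation}

\paragraph{Third step: verification of \eqref{eq:order}.}
We have
\[
\nabla_\theta C_\theta(\bt)=(\nabla_\theta\psi_\theta)(S)+\psi_\theta'(S)\sum_j\nabla_\theta\varphi_\theta(t_j).
\]
The last term is removed by \eqref{eq:kill} with $p=1$, which gives the identity in \eqref{eq:order}.

Next, $C_\theta\circ\bG=\psi_\theta(S+\Delta)$ on $I^k$, with $\Delta=\sum_j\{\varphi_\theta(G^{(j)}(t_j))-\varphi_\theta(t_j)\}$. This function is additive, and $|\Delta|\le A\,e(\bG)$. Both $S$ and $S+\Delta$ stay in a compact subset of $(0,\infty)$. Hence
\[
C_\theta\circ\bG-C_\theta=\sum_{p=1}^{k-1}\psi_\theta^{(p)}(S)\frac{\Delta^p}{p!}+O\big(e(\bG)^k\big),
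\]
and \eqref{eq:kill} gives the inequality in \eqref{eq:order} with $r=k$.

These weights are defined near $\theta_*$. Cover $\Theta$ by finitely many such neighborhoods, take the smallest $\eta$, and combine the weights with a smooth partition of unity in $\theta$. Convex combinations preserve \eqref{eq:order}, so (b) is proved.

\subsubsection{The Clayton, Frank and Gumbel families}

We use the following representations. The first two differ from the usual generators by a shift.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|c|c|c|c}
 &\varphi_\theta(t)&\psi_\theta(S)&f_{\theta,q}(S)&Q\\\hline
\text{Clayton}&t^{-\theta}-1+1/k&S^{-1/\theta}&S^{-1/\theta-k+1}&1\\
\text{Frank}&\log\frac{(1-e^{-\theta})^{1-1/k}}{1-e^{-\theta t}}&-\theta^{-1}\log(1-e^{-S})&(e^S-1)^{-q}&k-1\\
\text{Gumbel}&(-\log t)^\theta&\exp(-S^{1/\theta})&S^{q/\theta-k+1}\psi_\theta(S)&k-1
\end{array}
\]
Recall that distinct real powers of $S$, together with one function $S^\alpha\log S$, are linearly independent.

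\emph{Clayton.} The derivative $\psi_\theta^{(p)}$ is proportional to $S^{k-1-p}f_{\theta,1}$, and $\nabla_\theta\psi_\theta=\theta^{-2}S^{-1/\theta}\log S$. This gives (i) and (ii).

\emph{Frank.} With $y=(e^S-1)^{-1}$, we have $\psi_\theta'=-y/\theta$ and $y'=-y-y^2$. So $\psi_\theta^{(p)}$ is a linear combination of $y,\dots,y^p$, which gives (i). In a linear relation between the functions in (ii), the coefficient of $\nabla_\theta\psi_\theta=\theta^{-2}\log(1-e^{-S})$ is zero, because it is the only one that is not meromorphic at $0$. What remains is $\sum_qP_q(S)y^q=0$ with polynomials $P_q$. Letting $S\to\infty$ shows successively that $P_1,P_2,\dots$ are zero.

\emph{Gumbel.} By induction, $\psi_\theta^{(p)}$ is a linear combination of the functions $S^{q/\theta-p}\psi_\theta=S^{k-1-p}f_{\theta,q}$, $1\le q\le p$. This gives (i). The restriction on $\Theta$ says that $q/\theta$ is not an integer for $1\le q\le k-2$. The exponents $q/\theta+i$, $1\le q<k$, $0\le i<k$, are therefore distinct. Since $\nabla_\theta\psi_\theta=\theta^{-2}\psi_\theta S^{1/\theta}\log S$, (ii) holds.

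In the three cases, smoothness is clear from the formulas, and the parametrization is well known to be injective. The identity in \eqref{eq:order} shows that $\nabla_\theta C_\theta$ is not identically zero. This proves (c).

\subsubsection{The Gaussian family}

This family satisfies Assumption~\ref{a:reg}. Suppose that it has order $r$, so that Lemma~\ref{lem:mean} applies. Let $a$ be interior to $\Theta$, let $\varepsilon$ be small, and put $b=a+\varepsilon^2/(1-\varepsilon^2)$. Let $\mathbf N$ and $\boldsymbol\zeta$ be independent equicorrelated Gaussian vectors with standard normal coordinates. The vector $\sqrt{1-\varepsilon^2}\,\mathbf N+\varepsilon\boldsymbol\zeta$ has the same law whether their respective correlations are $(a,1)$ or $(b,0)$.

Apply the standard normal c.d.f.\ to each coordinate of this vector. Given $\boldsymbol\zeta$, the result has c.d.f.\ $C_a\circ\bG$ in the first case and $C_b\circ\bG$ in the second, with $e(\bG)\le A\varepsilon(1+|\boldsymbol\zeta|)$. By Lemma~\ref{lem:mean}, the common expectation of $\chi_{a,b}$ is at most $A\varepsilon^r$ and at least $\varepsilon^2/4-A\varepsilon^r$. Letting $\varepsilon\to0$ gives $r\le2$, which is (d). \qed

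\subsection{Proof of Theorem~\ref{th:main}}

We work on the event of Proposition~\ref{prop:key}. Let $K=|\T|$ and $\widehat f=\widehat\theta(\cdot|\T)$. Since $\Gamma_n$ is a sum over the leaves, $\widehat f$ minimizes $\max_{g\in\cF(\T)}\Gamma_n(f,g)$ over $f\in\cF(\T)$. For any $f\in\cF(\T)$, \eqref{eq:L} and \eqref{eq:U} give
\begin{align*}
\tfrac14\|\widehat f-f\|_1-A\|f-\theta^0\|_1-\lambda_0\sqrt K-\Xi
&\le\Gamma_n(\widehat f,f)\le\max_{g\in\cF(\T)}\Gamma_n(f,g)\\
&\le A\|f-\theta^0\|_1+\lambda_0\sqrt K+\Xi .
\end{align*}
Choose $f$ with $\|f-\theta^0\|_1\le\app(\T)+n^{-1/2}$ and apply the triangle inequality. \qed

\subsection{Proof of Theorem~\ref{th:oracle}}

We work again on the event of Proposition~\ref{prop:key}. Note that $\lambda\ge\lambda_0\ge n^{-1/2}$.

\paragraph{First step: selection.}
Let $\bar f$ minimize \eqref{eq:crit} and let $f\in\mathcal M$. We use \eqref{eq:U} and \eqref{eq:L}, together with $\sqrt{\max(K_f,K_g)}\le\sqrt{K_f}+\sqrt{K_g}$. This gives
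\begin{align*}
\mathrm{Crit}(f)&\le A\|f-\theta^0\|_1+2\lambda\sqrt{K_f}+\Xi,\\
\mathrm{Crit}(\bar f)&\ge\Gamma_n(\bar f,f)-\lambda\sqrt{K_f}+\lambda\sqrt{K_{\bar f}}
\ge\tfrac14\|\bar f-f\|_1-A\|f-\theta^0\|_1-2\lambda\sqrt{K_f}-\Xi .
\end{align*}
Hence, even if $\mathcal M$ depends on the data,
\begin{equation}\label{eq:select}
\|\bar f-\theta^0\|_1\le A\Big\{\|f-\theta^0\|_1+\lambda\sqrt{K_f}+\Xi\Big\}\qquad\text{for all }f\in\mathcal M .
\end{equation}
This proves the claim for $\widetilde\theta$. Indeed, for a tree with more than $n$ leaves, $\lambda\sqrt{|\T|}\ge1$ and the bound is trivial.

\paragraph{Second step: the candidates produced by pruning.}
For a subtree $\T$ and $f\in\cF(\T)$, let
\[
\Lambda_\gamma(\T,f)=\max_{\T'}\ \max_{g\in\cF(\T')}\big\{\Gamma_n(f,g)-\gamma|\T'|\big\}+3\gamma|\T|,
\]
where $\T'$ ranges over the subtrees of $\T_{\max}$ that refine $\T$. The maximum splits over the leaves of $\T$, and a leaf $\cT$ on which $f=a$ contributes $V_a(\cT)$. Thus $(\T_\gamma,f_\gamma)$ minimizes $\Lambda_\gamma$.

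Fix a subtree $\T$ and $f\in\cF(\T)$. Put $K=|\T|$ and $\gamma=\lambda/\sqrt K$, so that $\lambda\sqrt{K'}\le\gamma(K+K')$ for every $K'$. By \eqref{eq:U},
\[
\Lambda_\gamma(\T,f)\le A\|f-\theta^0\|_1+4\gamma K+\Xi .
\]
The common refinement $\T'$ of $\T$ and $\T_\gamma$ is a subtree with at most $K+|\T_\gamma|$ leaves, and $f\in\cF(\T')$. By \eqref{eq:L},
\[
\Lambda_\gamma(\T_\gamma,f_\gamma)\ge\tfrac14\|f_\gamma-f\|_1-A\|f-\theta^0\|_1-3\gamma K+\gamma|\T_\gamma|-\Xi .
\]
We compare these two bounds, and use $\gamma K=\lambda\sqrt K$ and $\lambda\sqrt{|\T_\gamma|}\le\gamma(K+|\T_\gamma|)$. This yields
\[
\|f_\gamma-\theta^0\|_1+\lambda\sqrt{|\T_\gamma|}\le A\Big\{\|f-\theta^0\|_1+\lambda\sqrt K+\Xi\Big\}.
\]
It remains to apply \eqref{eq:select} to the candidate $f_\gamma$, with $\|f-\theta^0\|_1\le\app(\T)+n^{-1/2}$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

It is enough to bound the risk from below by each term separately. Let $v$ be the first basis vector of $\R^m$.

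\subsubsection{Two mixtures that coincide}

Let $h(t)=t(1-t)$ and $\rho\in(0,1/6]$. For $z\in[0,1]$, the function
\[
G_z(t)=t+\rho\,h(t)\one_{t\ge z}
\]
is a c.d.f.\ on $[0,1]$, and $G_1$ is the identity. For $\bz\in[0,1]^k$, write $\bG_\bz=(G_{z_1},\dots,G_{z_k})$.

\begin{lemma}\label{lem:mix}
Let $\theta$ and $\eta$ be as in Theorem~\ref{th:lower}, with $I=[0,1]$ if $\eta=0$. There is $c>0$, independent of $\rho$, with the following property. For $\theta'=\theta+c\rho^kv\in\Theta$, there are probability measures $\Pi$ and $\Pi'$ on $[0,1]^k$ such that
\[
\int C_\theta\circ\bG_\bz\dd\Pi(\bz)=\int C_{\theta'}\circ\bG_\bz\dd\Pi'(\bz)\qquad\text{on }(I\cup\{1\})^k .
\]
\end{lemma}

\begin{proof}
For a function $F$ on $[0,1]^k$, let $D_jF$ be its increment when $t_j$ is replaced by $t_j+\rho h(t_j)$. Put $D_J=\prod_{j\in J}D_j$. Then
\begin{equation}\label{eq:expand}
F\circ\bG_\bz(\bt)=\sum_{J\subset\{1,\dots,k\}}\Big(\prod_{j\in J}\one_{t_j\ge z_j}\Big)D_JF(\bt),
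\end{equation}
and $D_JF(\bt)=0$ as soon as $t_j=1$ for some $j\in J$. Let $\Pi'$ be the probability measure proportional to $(\delta_\eta+\mathrm{Leb}_I+\delta_1)^{\otimes k}$. Set
\[
R=\int(C_{\theta'}-C_\theta)\circ\bG_\bz\dd\Pi'(\bz)=\sum_J\Big(\prod_{j\in J}\frac{1+t_j-\eta}{3-2\eta}\Big)D_J(C_{\theta'}-C_\theta).
\]
We need a small signed measure of mass zero against which $C_\theta\circ\bG_\bz$ integrates to $R$.

Let $\Phi_J$ be the face on which $t_j\in I$ for $j\in J$ and $t_j=1$ for $j\notin J$. We say that a function is $O_\infty(\kappa)$ on a face if it is smooth there and if it and each of its partial derivatives are bounded by a constant times $\kappa$. The constant may depend on the order of the derivative, but not on $\rho$ or $\theta'$. With $\tau=|\theta'-\theta|$, we have $R=O_\infty(\tau)$ on every face.

For $J'\subset J$, the fundamental theorem of calculus gives, on $\Phi_J$,
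\begin{equation}\label{eq:DJ}
D_{J'}C_\theta(\bt)=\rho^{|J'|}\Big(\prod_{j\in J'}h(t_j)\Big)\,\bar c_{J'}(\bt).
\end{equation}
Here $\bar c_{J'}(\bt)$ is the average of the mixed derivative of $C_\theta$ in the variables of $J'$, over the box $\prod_{j\in J'}[t_j,t_j+\rho h(t_j)]$. It is $O_\infty(1)$. For $J'=J$, it is an average of the density of the $J$-margin, so it is also bounded away from zero, uniformly in $\rho$.

\emph{A triangular system.} We construct functions $\alpha_J$ of $(t_j)_{j\in J}\in I^J$, for $J\ne\emptyset$, such that
\begin{equation}\label{eq:tri}
\sum_{J\ne\emptyset}\alpha_J\,D_JC_\theta=R\ \text{ on }(I\cup\{1\})^k,\qquad\alpha_J=O_\infty(\tau\rho^{-|J|}).
\end{equation}
On $\Phi_J$, only the subsets of $J$ contribute to the sum, and on $\Phi_\emptyset$ both sides vanish. We can therefore proceed by induction on $|J|$, setting on $\Phi_J$
\[
\alpha_J=\frac{R_J}{D_JC_\theta},\qquad R_J=R-\sum_{\emptyset\ne J'\subsetneq J}\alpha_{J'}D_{J'}C_\theta .
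\]
By \eqref{eq:DJ} and the induction hypothesis, $R_J=O_\infty(\tau)$. If $\eta>0$, then $h$ is bounded away from zero on $I$, and the bound on $\alpha_J$ follows from \eqref{eq:DJ}.

Suppose that $\eta=0$, and let $j\in J$. The function $R_J$ vanishes when $t_j=0$, because every copula does. It vanishes when $t_j=1$, because the equation in \eqref{eq:tri} already holds on $\Phi_{J\setminus\{j\}}$. For a smooth function $F$ with $F(0)=F(1)=0$,
\[
\frac{F(t)}{h(t)}=\int_0^1\big\{F'(st)-F'(t+s(1-t))\big\}\dd s .
\]
Using this in each variable in turn, we get $R_J/\prod_{j\in J}h(t_j)=O_\infty(\tau)$. The bound on $\alpha_J$ follows again, and \eqref{eq:tri} is proved.

\emph{The signed measure.} By the fundamental theorem of calculus in each variable,
\[
\alpha_J(\bt)=\int\Big(\prod_{j\in J}\one_{t_j\ge z_j}\Big)\alpha_J^\circ(\bz)\dd\mu_J(\bz),\qquad\mu_J=(\delta_\eta+\mathrm{Leb}_I)^{\otimes J},
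\]
where $\alpha_J^\circ(\bz)$ is the derivative of $\alpha_J$ at $\bz$ taken once in each variable with $z_j>\eta$. Define
\[
\nu_J=\int\Big[\bigotimes_{j\in J}(\delta_{z_j}-\delta_1)\otimes\bigotimes_{j\notin J}\delta_1\Big]\alpha_J^\circ(\bz)\dd\mu_J(\bz).
\]
This measure has mass zero and satisfies $|\nu_J|\le A\tau\rho^{-k}\,\Pi'$. By \eqref{eq:expand},
\[
\int C_\theta\circ\bG_\bz\dd\nu_J(\bz)=\alpha_JD_JC_\theta .
\]
If $\tau=c\rho^k$ with $c$ small, then $\Pi=\Pi'+\sum_{J\ne\emptyset}\nu_J$ is a probability measure. By \eqref{eq:tri}, it has the required property.
\end{proof}

\subsubsection{The term due to the margins}

Let $\varepsilon>0$ and $\rho=\varepsilon/3$. We first replace the $G_z$ by continuous c.d.f.s. Cut $I$ into cells $(t_-,t_+]$ of length at most $\rho\min_{[t_-,t_+]}h$. If $\eta>0$, we use finitely many cells and add the two cells $(0,\eta]$ and $(1-\eta,1]$. If $\eta=0$, we use countably many cells covering $(0,1)$ and accumulating only at $0$ and $1$.

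Fix $\kappa\in(0,1)$. For $\omega\in[0,1-\kappa]$, let $F_{z,\omega}$ be the c.d.f.\ that spreads the $G_z$-mass of each cell uniformly over the subinterval $t_-+(t_+-t_-)[\omega,\omega+\kappa]$. It is continuous and agrees with $G_z$ at the endpoints of the cells. For $t$ in the closure of a cell contained in $I$,
\[
t-\rho h(t)\le t_-\le F_{z,\omega}(t)\le t_++\rho h(t_+)\le t+3\rho h(t).
\]
Thus $F_{z,\omega}$ satisfies \eqref{eq:class}.

Draw independently $\bz\sim\Pi$, $\bU\sim C_\theta$, and $\omega_1,\dots,\omega_k$ uniform on $[0,1-\kappa]$. Let $P$ be the law of the vector with coordinates $Y^{(j)}=F_{z_j,\omega_j}^{-1}(U^{(j)})$. Define $P'$ in the same way from $\Pi'$ and $C_{\theta'}$. By Lemma~\ref{lem:mix}, $P$ and $P'$ give the same mass to every product of cells.

The cell containing $Y^{(j)}$ is a function of $(z_j,U^{(j)})$. The relative position of $Y^{(j)}$ in this cell is $\omega_j+\kappa V_j$, where $V_j\in[0,1]$ is also a function of $(z_j,U^{(j)})$. Given $(\bz,\bU)$, these $k$ positions are independent, and each is within $\kappa$ of the uniform law on $[0,1]$ in total variation. Hence $\mathrm{TV}(P,P')\le2k\kappa$.

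We now hide the mixing variables in the covariates, by the randomization over small cells used in \citet{robins} and \citet{bkw}. Cut $[0,1]^d$ into $B$ slabs of equal volume. Under the first prior, $\theta^0\equiv\theta$, and each slab receives the margins $F_{z_j,\omega_j}$, with an independent draw of $(\bz,\omega_1,\dots,\omega_k)$ as above. The second prior uses $\theta'$ and $\Pi'$. Both are supported by $\mathcal P_\eta(1,\varepsilon)$.

With probability at least $1-n^2/B$, the $\bX_i$ fall in distinct slabs. Given such covariates, the $\bY_i$ are independent, with law $P$ under the first prior and $P'$ under the second. The two laws of the sample are therefore within $n^2/B+2nk\kappa$ in total variation. This is at most $1/2$ for large $B$ and small $\kappa$. Since $\|\check\theta-\theta\|_1+\|\check\theta-\theta'\|_1\ge|\theta'-\theta|$, the average of the two Bayes risks of any estimator is at least $|\theta'-\theta|/4\ge c\,\varepsilon^k$.

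\subsubsection{The term due to the tree}

Take uniform margins. Cut the cube along its first coordinate into $L=\lfloor K/2\rfloor$ equal slabs. Each slab has $2d$ halves, obtained by cutting one of its sides in the middle. Choose one half in each slab, independently and uniformly. Let $\theta^0=\theta+\tau v$ on the chosen halves and $\theta^0=\theta$ elsewhere. This function is constant on the leaves of a tree with $2L\le K$ leaves.

Changing the choice in one slab changes the law of the sample by at most $An\tau^2/L$ in Kullback--Leibler divergence. This is at most $\log(2d)/8$ if $\tau=c\min\{1,\sqrt{L\log(2d)/n}\}$ with $c$ small. Even when the choices in the other slabs are revealed, any guess of the choice in a given slab is then wrong with probability at least $1/4$. This follows from Pinsker's inequality if $d=1$, and from Fano's inequality if $d\ge2$.

Two different halves of a slab have a symmetric difference of volume at least $1/(2L)$. Given an estimator, guess the choice that is nearest to it in $L^1$ on the slab. A wrong guess implies a loss of at least $\tau/(4L)$ on this slab. Summing over the slabs, the risk is at least $\tau/16$. \qed

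\subsection{Proof of Corollary~\ref{cor}}

For the upper bound, apply Theorem~\ref{th:oracle} to $\widetilde\theta$ with $r=k$ and $\lambda=A_0\sqrt{\log(2d)/n}$. Integrate over $y$ and use that $\Theta$ is bounded.

For the lower bound, the three families and their margins have positive densities on the open cubes. The Frank copula is smooth on the closed cube and has a positive density there, which also gives the Kullback--Leibler bound for this family.

For the other two families, the density is $c_\theta(\bu)=|\psi_\theta^{(k)}(S)|\prod_j|\varphi_\theta'(u_j)|$. Put $y_j=-\log u_j$. In the Clayton case, $|\psi_\theta^{(k)}(S)|$ is proportional to $S^{-1/\theta-k}$, and $\max_je^{\theta y_j}\le S\le\sum_je^{\theta y_j}$. In the Gumbel case, $S=\sum_jy_j^\theta$, $S^{1/\theta}\le\sum_jy_j$, and
\[
|\psi_\theta^{(k)}(S)|=e^{-S^{1/\theta}}S^{-k}\sum_{q=1}^k\kappa_q(\theta)S^{q/\theta},
\]
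where the $\kappa_q$ are smooth and positive for $\theta>1$. In both cases, it follows that the first two derivatives of $\log c_\theta(\bu)$ in $\theta$ are bounded, locally uniformly in $\theta$, by a polynomial in the $y_j$ and the $|\log y_j|$. Its expectation is bounded over all copulas, since their margins are uniform. Hence $b\mapsto\mathrm{KL}(C_a,C_b)$ has a bounded second derivative. It has its minimum $0$ at $b=a$, so it is at most $A|a-b|^2$, and Theorem~\ref{th:lower} applies. \qed

\end{document}
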